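\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Identification of Phase Dynamics from Responses of One Macroscopic Signal:\\
Synchronized States, Noisy Populations, and Finite Noiseless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that coupled phase oscillators are identified by the exact transient
responses of one real macroscopic signal to weak forces in the first Fourier
mode, in two settings. The initial state must be reproducible, but it is
unknown and may be synchronized or nonstationary. In a mean-field population
with a sufficiently smooth coupling, the responses determine the frequency
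distribution, the coupling function, the distribution of delays, and the noise
strength, under any one of three conditions: noise is present; some natural
frequency occurs at every phase; or the coupling is known to be analytic and
the state is not a point mass. In a finite noiseless network with analytic
couplings and distinct initial phases, they determine all frequencies, links,
and delays up to relabeling. For the nonsynchronized state, with a smooth
coupling and either a known noise strength or a positive delay, we give
explicit formulae. They recover the $n$th harmonic of the coupling ($n\geq2$)
from responses of order at most $2n-1$, and no lower order suffices.
\end{abstract}

\maketitle

Neurons, clock cells, and chemical oscillators produce collective rhythms by
interacting in large numbers \cite{winfree}. If the interaction is weak, each
unit can be represented by its phase alone \cite{kuramoto,nakao}. The
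population is then specified by its natural frequencies, coupling function,
interaction delays, and noise strength. These ingredients decide whether and
how it synchronizes, and they usually have to be inferred from measurements.

Most inference methods start from recordings of individual oscillators
\cite{tokuda,kralemann,timme,levnajic}. Yamaguchi and Terada \cite{YT},
building on Ref.~\cite{TY}, showed that macroscopic data can replace them.
They force the $m$th Fourier mode periodically, measure the $m$th order
parameter, and obtain the frequency distribution, the coupling function, and a
common delay from asymptotic responses of first and second order. Two
restrictions remain. The first is that every harmonic of the coupling needs its
own force and its own order parameter. The second is that the system must be
noiseless, all-to-all coupled, and in a stable nonsynchronized state.
Synchronized states, noise, and networks are left open in Ref.~\cite{YT}.

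To our knowledge, later work has not removed these restrictions. The method has
been extended to oscillators with amplitudes, still in the nonsynchronized
state and with a recording of an individual oscillator \cite{choi}.
Fluctuation--response relations are available for noisy populations
\cite{sarkar}. A few parameters of a prescribed model can be estimated from the
order parameter \cite{kato,kim}. Sparse networks of maps can be reconstructed
from several mean fields if each node can be perturbed separately \cite{kiran}.

Here we force only the first mode and observe only the real part of the first
order parameter. Theorem 1 identifies mean-field populations, including
synchronized and noisy ones with distributed delays, under a nondegeneracy
condition. Theorem 2 gives explicit formulae in the nonsynchronized state.
Theorem 3 identifies finite noiseless networks with analytic couplings and
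distinct initial phases. In exchange, we use transient responses to general
waveforms, and orders higher than two. Theorem 2 shows that the higher orders
cannot be avoided with this force and this signal.

Our tools have several origins. A first-mode force acts on the phases by
M\"obius maps \cite{WS,MMS}, which preserve Poisson kernels \cite{OA,MMS}.
Two-pulse experiments appear in the study of oscillator echoes \cite{echo}.
Identifying a population through a common input and an averaged output is the
subject of ensemble observability, studied for noninteracting spins in
Ref.~\cite{chen}. We take the Fourier transform in the natural frequency as in
Refs.~\cite{FGG,dietert}, and we use Carleman weights for an inverse problem
following Bukhgeim and Klibanov \cite{BK}.

We describe a mean-field population by a representative oscillator,
\begin{equation}
  d\theta=[\omega+v(\theta,t)+H(\theta,t)]\,dt+\sqrt{2D}\,dB .
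  \label{eq:model}
\end{equation}
The pair $(\theta(0),\omega)$ follows a probability measure $F_0$ on
$\T\times\R$, where $\T=\R/2\pi\mathbb{Z}$. Its $\omega$-marginal $g$ need not
have a density or any moment. The Brownian motion $B$ is independent of this
pair, and $D\geq0$. With the order parameters $z_m(t)=\E\,e^{im\theta(t)}$, the
interaction is
\begin{equation}
  v(\theta,t)=\im\sum_{m=1}^{\infty}e^{-im\theta}
  \int_{[0,\infty)}z_m(t-\tau)\,L_m(d\tau).
  \label{eq:v}
\end{equation}
The histories $z_m(t)$, $t<0$, are continuous with $|z_m|\leq1$. The $L_m$ are
complex measures, and we always assume $\sum_m m^2\norm{L_m}<\infty$ for their
total variations. We call the coupling \emph{smooth} if $\norm{L_m}$ decays
faster than every power of $m$, and \emph{analytic} if it decays exponentially.
We write $L_m^0=L_m(\{0\})$, and $L_m^+$ for the restriction of $L_m$ to
$\tau>0$.

A coupling function $\Gamma(\theta)=-\sum_mK_m\sin(m\theta+\alpha_m)$ with a
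delay distribution $\nu$ corresponds to $L_m=K_me^{-i\alpha_m}\nu$. The $L_m$
determine $\Gamma$, and also $\nu$ if $\Gamma\neq0$. The model of
Ref.~\cite{YT} has $\nu=\delta_\tau$ and $D=0$. For $D=0$ we may take an
empirical measure as $F_0$, so finite all-to-all systems are included.

The force is
\begin{equation}
  H(\theta,t)=\im\,[u(t)e^{-i\theta}],
  \label{eq:force}
\end{equation}
where we choose the complex function $u$. For instance,
$u=he^{i\omega_{\rm ex}t}$ gives $H=-h\sin(\theta-\omega_{\rm ex}t)$. We observe
$x(t)=\re z_1(t)$, and every trial on a system starts from the same $F_0$ and
history. Two systems have \emph{the same weak responses} if, for some
$\epsilon>0$, their signals $x(t)$ agree for all $t\geq0$ whenever
$\int_0^\infty|u|\,dt<\epsilon$. A tilde marks the second system. The initial
states and histories of the two systems are not assumed to be equal.

\medskip
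{\bf Theorem 1.} {\it Let two systems \eqref{eq:model} have the same weak
responses. Assume one of the following:
\begin{itemize}
\item[(a)] $D>0$;
\item[(b)] the support of $F_0$ contains a circle $\T\times\{\omega_0\}$;
\item[(c)] both couplings are analytic, and $F_0$ is not a point mass.
\end{itemize}
Then $g=\wt g$, $D=\wt D$, and $L_m=\wt L_m$ for all $m$.}
\medskip

No stationarity or stability is required. Condition (b) holds in the
nonsynchronized state and in stationary partially synchronized states with
drifting oscillators. Condition (c) admits fully locked states, and it applies
to both test models of Ref.~\cite{YT}, whose couplings are trigonometric
polynomials. For analytic couplings it is enough to compare the responses to
finite sums $u=\sum_lh_le^{i\omega_lt}$ with complex $h_l$ and
$\sum_l|h_l|<\epsilon$ (Appendix~\ref{app:pulse}).

The proof works with short pulses. A pulse moves $w=e^{i\theta}$ by a M\"obius
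map $M$ of the unit disc, that is, by a composition of a rotation and a map
\begin{equation}
  M_a(w)=\frac{w+a}{1+\bar aw},\qquad|a|<1 .
  \label{eq:Ma}
\end{equation}
Every $M$ near the identity is produced by a weak pulse. For a smooth coupling,
apply pulses $M_{a_1},\dots,M_{a_k}$ at arbitrary, possibly equal, times. The
\emph{responses of order $p$} are the Taylor coefficients of degree $p$ of
$z_1(t)$ in the variables $a_j,\bar a_j$. The \emph{nonsynchronized state} is
$F_0=(d\theta/2\pi)\otimes g$ with zero history. In this state, multiplying all
$a_j$ by $-i$ turns $x$ into $\im z_1$, so $x$ gives these responses order by
order.

\medskip
{\bf Theorem 2.} {\it Consider the nonsynchronized state with a smooth
coupling, and let $n\geq2$.
\begin{itemize}
\item[(i)] Suppose that $D$ or $L_1^0$ is known; for a positive delay,
$L_1^0=0$. Then the responses of order at most $2n-1$ give $g$, $D$, and
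$L_1,\dots,L_n$ through Eqs.~\eqref{eq:readout}--\eqref{eq:Ln} below.
\item[(ii)] The responses of order less than $2n-1$ do not depend on the $L_m$
with $m\geq n$.
\item[(iii)] There are two systems with different values of both $D$ and
$L_1^0$ whose responses of order less than $2n-1$ agree.
\end{itemize}}
\medskip

Both theorems follow the same three procedures. In a general state these are
the steps of a uniqueness proof (Appendices~\ref{app:coupling} and
\ref{app:g}). In the nonsynchronized state they yield the formulae displayed
below, which are derived in Appendix~\ref{app:nonsync}.

{\bf Procedure-1} reads off all order parameters. Expanding \eqref{eq:Ma} in
$w$, as in Ref.~\cite{MMS}, we see that a pulse $M_b$ at time $t$ changes $z_1$
into
\begin{equation}
  b+(1-|b|^2)\sum_{n=1}^{\infty}(-\bar b)^{n-1}z_n(t).
  \label{eq:readout}
\end{equation}
Its real part, known for small $b$, gives $\re z_1$ and every $z_n$ with
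$n\geq2$. A small rotation gives $\im z_1$. In the nonsynchronized state we
start with a pulse $M_a$ at time $0$. Let $R_n(t)$ be the coefficient of $a^n$
in $z_n(t)$, and $U(t)$ that of $a^2\bar a$ in $z_1(t)$. By
\eqref{eq:readout}, $R_n$ is, up to sign, a response of order $2n-1$.

{\bf Procedure-2A} finds the delayed interaction. If a pulse rotates the
population, the instantaneous part of $v$ rotates with it, while the delayed
part stays behind. In the nonsynchronized state, insert a rotation by $\beta$
at time $t$, and let $R_1^\beta$ be the resulting $R_1$. Then
\begin{equation}
  (L_1^+*R_1)(t)=\lim_{\sigma\downarrow0}\frac{2}{\sigma}
  \Bigl[R_1+i\,\partial_\beta R_1^\beta\big|_{\beta=0}\Bigr](t+\sigma),
  \label{eq:delay}
\end{equation}
where $(L*R)(t)=\int_{[0,t]}R(t-\tau)L(d\tau)$. The right-hand side involves
responses of order at most three, and a Laplace transform gives $L_1^+$. For a
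single delay $\tau>0$, the limit vanishes for $t<\tau$ and jumps to
$K_1e^{-i\alpha_1}$ at $t=\tau$.

{\bf Procedure-2B} finds the instantaneous interaction and the noise. A pulse
$M_a$ changes the phase differences but not the natural frequencies, and we
compare the motion just after different pulses. In the nonsynchronized state,
\begin{equation}
  \overline{L_1^0}-2D=\lim_{t\downarrow0}\frac{R_2(t)-R_1(2t)-2U(t)}{t}.
  \label{eq:atom}
\end{equation}
Either of $D$ and $L_1^0$ therefore gives the other. Theorem 1 uses the full
response and needs neither of them in advance.

{\bf Procedure-3} finds $g$. In a general state we use a Carleman estimate that
is uniform in the Fourier mode. In the nonsynchronized state, put
$\varphi_n(t)=e^{-Dn^2t}\int e^{in\omega t}g(d\omega)$, and denote Laplace
transforms at large real $s$ by hats. Then
\begin{equation}
  \wh\varphi_1=\frac{2\wh R_1}{2+\wh L_1\wh R_1}
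  \label{eq:g}
\end{equation}
determines $g$. This is the counterpart of the formula for $g$ in
Ref.~\cite{YT}. The higher harmonics follow one at a time from
\begin{equation}
  \wh L_n=\frac{2(\wh R_n-\wh S_n)}{n\,\wh\varphi_n\wh R_n},
  \label{eq:Ln}
\end{equation}
where $S_n$, given in \eqref{eq:Sn}, depends only on $g$, $D$, and
$L_1,\dots,L_{n-1}$.

We examine the hypotheses in two models.

{\bf Model-1} consists of two equal noiseless clusters with
$\Gamma=-\sin\theta$, no delay, and frequency difference $1/2$. Their phase
difference $\phi$ starts at the locked value $\pi/6$ and obeys
$|\dot\phi-1/2+\sin\phi|\leq2|u|$. For $\epsilon\leq\pi/12$ it stays in
$[0,\pi/3]$. Adding to $\Gamma$ a smooth function of zero mean that vanishes on
$[-\pi/3,\pi/3]$ does not change the responses. Hence ``analytic'' cannot be
replaced by ``smooth'' in (c). A single noiseless cluster without delay reveals
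only $\omega+\Gamma(0)$, so point masses must be excluded as well.

{\bf Model-2} has $g=\delta_0$, $D>0$, no delay, and
$\Gamma=-2D\sum_{m<n}\sin m\theta$. From the nonsynchronized state it responds,
at every order below $2n-1$, exactly like uncoupled noiseless oscillators with
$g=\delta_0$ (Appendix~\ref{app:nonsync}). This is the pair in Theorem 2(iii).

Finally, consider a network of $N$ oscillators,
\begin{equation}
  \dot\theta_j=\omega_j+\sum_{k\neq j}
  \Gamma_{jk}\bigl(\theta_j(t)-\theta_k(t-\tau_{jk})\bigr)+H(\theta_j,t),
  \label{eq:network}
\end{equation}
with continuous histories and $\tau_{jk}\geq0$. Each $\Gamma_{jk}$ has zero
mean, and it vanishes if the link is absent. All nodes receive the same force
\eqref{eq:force}, and we observe $x=N^{-1}\sum_j\cos\theta_j$.

\medskip
{\bf Theorem 3.} {\it Let two networks \eqref{eq:network}, each with real
analytic coupling functions and pairwise distinct initial phases, have the same
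weak responses. Then $N=\wt N$ and, after relabeling, $\omega_j=\wt\omega_j$ and
$\Gamma_{jk}=\wt\Gamma_{jk}$ for all $j,k$. Moreover, $\tau_{jk}=\wt\tau_{jk}$
whenever $\Gamma_{jk}\neq0$.}
\medskip

No sparsity, connectivity, or genericity of the parameters is assumed. The
proof is in Appendix~\ref{app:network}.

In summary, under the stated conditions one forced mode and one real signal
identify phase dynamics in synchronized states, in noisy mean-field
populations, and in finite noiseless networks. All three theorems concern exact
data, and Theorems 1 and 3 assert uniqueness without giving an algorithm. We
have not proved error bounds for finitely many imprecise measurements. Such
bounds, noisy finite networks, and forces with an unknown phase dependence are
natural next problems.

\appendix
\begin{widetext}

\section{Weak forces and pulses}
\label{app:pulse}

The arguments of this appendix also apply to \eqref{eq:network}, with $\E$ read
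as the average over the nodes. Throughout, $C$ denotes a constant that may
change from line to line. We write $M\theta$ for the action of $M$ on the
phase, and $M'$ for its derivative in $\theta$.

\subsection{Solutions and their dependence on the force}

Write $\theta(t)=\theta(0)+\omega t+\sqrt{2D}B(t)+X(t)$. Equation
\eqref{eq:model} becomes $X=\Psi(X)$ with $\Psi(X)(t)=\int_0^t(v+H)\,dt'$. We
solve it in the Banach space of bounded measurable functions of $t\in[0,T]$ and
of the sample. If $\norm{\cdot}_t$ is the supremum norm up to time $t$, then
\begin{equation}
  \norm{\Psi(X)-\Psi(Y)}_t\leq\int_0^t\bigl(C+|u(t')|\bigr)\norm{X-Y}_{t'}\,dt'.
  \label{eq:volterra}
\end{equation}
Picard iteration gives a unique solution. A pulse at time $t_0$ replaces
$\theta(t_0)$ by $M\theta(t_0)$, and we solve successively between pulses.
Paths are taken right-continuous. Then $z_m$ is right-continuous in $t$, and so
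is $v$, uniformly in $\theta$.

The map $\Psi$ is a series whose $m$th term is built from two factors
$e^{\pm imX}$. It is therefore $C^\infty$ for a smooth coupling and real
analytic for an analytic one. By \eqref{eq:volterra}, $1-\Psi'(X)$ is inverted
by its Neumann series. The implicit function theorem shows that $X$ is,
respectively, a $C^\infty$ or real analytic function of $u\in L^1[0,T]$ and of
the pulses.

Suppose that two systems with analytic couplings respond equally to all
$u=\sum_lh_le^{i\omega_lt}$ with $\sum_l|h_l|<\epsilon$. Analytic continuation
in a common real factor removes the bound on the $h_l$. Such sums are dense in
$L^1[0,T]$, so the systems have the same weak responses.

\subsection{Pulses as limits of weak forces}

The force alone gives $\dot w=(u-\bar uw^2)/2$, whose flow consists of M\"obius
maps \cite{MMS}. Let $u_0$ on $[0,1]$ produce the map $M$. We call
$\int|u_0|\,dt$ the area of the pulse. The constant $u_0=2he^{i\alpha}$
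produces $M_a$ with $a=e^{i\alpha}\tanh h$. Direct multiplication gives, for
real $b$,
\begin{equation}
  M_{-b'}\circ M_{\pm ib}\circ M_b(w)=e^{\pm i\beta}w,
  \qquad b'=M_{\pm ib}(b),\quad\beta=2\arctan b^2 .
  \label{eq:rotation}
\end{equation}
Thus every map near the identity is produced with a small area. A \emph{weak
experiment} is a finite sequence of pulses with total area less than
$\epsilon$. It remains weak if we append a pulse close enough to the identity.

Merge simultaneous pulses, and replace the pulse at $t_0$ by the force
$\sigma^{-1}u_0((t-t_0)/\sigma)$, which has the same area. On
$[t_0,t_0+\sigma]$ the other terms of \eqref{eq:model} contribute $o(1)$ on
each sample path as $\sigma\to0$. Let $e(t)=\E|w^\sigma(t)-w(t)|$ compare the
forced and pulsed solutions. Since $|z_m^\sigma-z_m|\leq me$, Gronwall's
inequality on each path gives $e(t)\leq e_0(t)+C\int_0^te\,dt'$. Here $C$ is
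independent of $\sigma$, and $e_0$ is bounded and tends to zero except at the
pulse times. A second use of Gronwall's inequality gives $e(t)\to0$ except at
those times.

By right-continuity, systems with the same weak responses have the same $x(t)$
for all $t\geq0$ in every weak experiment. By {\bf Procedure-1}, \emph{they have
the same phase distribution $\rho$ at every time in every weak experiment.}

\subsection{Two properties of M\"obius maps}

(M1) Given $\theta_1$ and $\phi\neq0$ in $\T$, there is a sequence of M\"obius
maps with $M\theta_1=\phi$ and $M\theta\to0$ for all $\theta\neq\theta_1$. To
obtain it, rotate $\theta_1$ to $\phi$ and iterate a hyperbolic map with
repelling fixed point $\phi$ and attracting fixed point $0$.

(M2) For a probability measure $\rho$ and $n\geq1$, the function
$M\mapsto\int e^{inM\theta}\rho(d\theta)$ is not constant on any neighborhood of
the identity. Indeed, it is real analytic on a connected group. Applying (M1)
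with $\rho(\{\theta_1\})=0$ and then a rotation, we see that its values approach
every point of the unit circle.

\section{Inference of the coupling and the noise strength}
\label{app:coupling}

We assume the hypotheses of Theorem 1 in this appendix and the next. The symbol
$\Delta$ denotes a quantity of the first system minus that of the second. We
write $v^+$ for the part of \eqref{eq:v} with $\tau>0$, and put
\begin{equation}
  \gamma(\phi)=\im\sum_{m\geq1}\Delta L_m^0\,e^{-im\phi},
  \qquad\text{so that}\qquad
  \Delta v=\Delta v^++\gamma*\rho .
\end{equation}
Here $*$ is convolution on $\T$. The function $\gamma$ is $C^2$ and has zero
mean.

In cases (a) and (b), $\rho$ has full support at every $t>0$ in every
experiment. For $D>0$ this follows from Girsanov's theorem, because the drift is
bounded for given $\omega$ and pulses are homeomorphisms. For $D=0$ the
evolution is a homeomorphism of $\T\times\R$ that preserves $\omega$, so the
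circle in (b) stays in the support.

\subsection{Fourier transform in the natural frequency}

Let $f_n(\xi,t)=\E\,e^{in\theta(t)+i\xi\omega}$. For
$v=\sum_kv_k(t)e^{ik\theta}$, write $(vf)_n=\sum_kv_kf_{n+k}$. Between pulses,
It\^o's formula gives
\begin{equation}
  \frac{d}{dt}f_n(\xi_0-nt,t)=\bigl[in(vf)_n-Dn^2f_n\bigr](\xi_0-nt,t)
  \label{eq:char}
\end{equation}
in the integrated sense. The terms proportional to $\omega$ cancel, so no moment
of $g$ is needed. The differences $d_n=\Delta f_n$ satisfy
\begin{equation}
  |d_n|\leq2,\qquad d_n(0,t)=0,\qquad
  d_0(\xi,t)=q(\xi):=\int e^{i\xi\omega}\,\Delta g(d\omega).
\end{equation}

\subsection{An identity for the flux}

Fix a weak experiment and a time $t>0$ not earlier than its last pulse. Let
$\psi(w)$ be holomorphic near the closed unit disc. We also regard it as a
function of $\theta$, but $\psi(0)$ always means its value at $w=0$. Define
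\begin{equation}
  J(\psi)=\int\bigl(\Delta v\,\psi+\Delta D\,\partial_\theta\psi\bigr)d\rho,
  \qquad
  d(\psi;\xi)=\Delta\E\bigl[\psi(w(t))e^{i\xi\omega}\bigr].
\end{equation}
For $n\geq1$ and $\xi>0$, integrate \eqref{eq:char} for both systems from
$(\xi,t)$ to $(0,t+\xi/n)$, where $d_n$ vanishes. This gives
$|d_n(\xi,t)|\leq Cn\xi$ and, by right-continuity, $id_n(\xi,t)/\xi\to J(w^n)$
as $\xi\downarrow0$. The Taylor coefficients of $\psi$ decay geometrically, and
hence
\begin{equation}
  \lim_{\xi\downarrow0}\frac{i}{\xi}\bigl[d(\psi;\xi)-\psi(0)q(\xi)\bigr]
  =J(\psi)-\psi(0)J(1).
  \label{eq:limit}
\end{equation}

Now append a pulse $M$ near the identity at time $t$, and mark the new
quantities by the subscript $M$. Natural frequencies are unchanged, so
\begin{equation}
  d_M(\psi\circ M^{-1};\xi)=d(\psi;\xi).
  \label{eq:covariance}
\end{equation}
Take $\psi=M=M_a$ with $a\neq0$. Then $d(\psi;\xi)/\xi=d_M(w;\xi)/\xi$
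converges, and $\psi(0)=a$. By \eqref{eq:limit}, the limit
$q_0=\lim_{\xi\downarrow0}iq(\xi)/\xi$ exists. For general $\psi$ we therefore
have $id(\psi;\xi)/\xi\to J(\psi)-c\,\psi(0)$, where $c=J(1)-q_0$. Inserting
this on both sides of \eqref{eq:covariance}, we obtain
\begin{equation}
  \int\Bigl\{\bigl[\Delta v_M(M\theta)-\Delta v(\theta)\bigr]\psi
  +\Delta D\Bigl[\frac{1}{M'(\theta)}-1\Bigr]\partial_\theta\psi\Bigr\}d\rho
  =c_M\,\psi\bigl(M^{-1}(0)\bigr)-c\,\psi(0).
  \label{eq:key}
\end{equation}
Since $J(1)$ is real, the number $\eta=\im c=\im c_M=-\im q_0$ is the same in
all weak experiments. The pulse does not affect $v^+$ at time $t$, so
\begin{equation}
  \Delta v_M(M\theta)=\Delta v^+(M\theta)+G_M(\theta),
  \qquad G_M(\theta)=\int\gamma(M\theta-M\theta')\,\rho(d\theta').
\end{equation}

\subsection{The delayed interaction}

Let $M$ be a rotation by a small angle $\beta$, and put
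$k(\theta)=\Delta v^+(\theta+\beta)-\Delta v^+(\theta)$. Equation
\eqref{eq:key} gives $\int kw^nd\rho=0$ for $n\geq1$. The real measure $k\rho$
is thus a constant multiple of $d\theta$. If the constant were nonzero, the
continuous function $k$ could not change sign. As $k$ has zero mean, it would
vanish identically, a contradiction. Hence $k\rho=0$, and $k$ vanishes on the
support of $\rho$.

This holds for all small $\beta$, so $\Delta v^+$ is constant near each point of
that support. By full support in (a) and (b), and by analyticity in (c), it is
constant on $\T$. Its mean is zero. Therefore $\Delta v^+=0$ at all $t>0$ in all
weak experiments.

Fix $m$. By (M2), some weak pulse at time $0$ changes $z_m(0)$. Let $y(t)$ be
the resulting change of $z_m(t)$, which is the same in both systems. When we
subtract the equations $\Delta v^+=0$ with and without this pulse, the histories
cancel and we get $\Delta L_m^+*y=0$. Since $s\wh y(s)\to y(0)\neq0$ as
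$s\to\infty$, the Laplace transform of $\Delta L_m^+$ vanishes for large $s$.
Thus $\Delta L_m^+=0$.

\subsection{The instantaneous interaction and the noise}

Define
\begin{equation}
  \kappa(\phi)=(1-\cos\phi)\gamma'(\phi)-\Delta D,
  \qquad W=\kappa*\rho\in C^1(\T).
\end{equation}
It suffices to prove $\kappa=0$. Then $\phi=0$ gives $\Delta D=0$, after which
$\gamma'=0$ and all $\Delta L_m^0$ vanish.

\subsubsection{Derivatives of the flux identity}

Take $M=M_a$ and $\psi=w^n$ with $n\geq0$ in \eqref{eq:key}, and write $G_a$,
$c_a$ for $G_M$, $c_M$. Since $\Delta v^+=0$,
\begin{equation}
  \int\Bigl[G_a-G_0+in\Delta D\Bigl(\frac1{M_a'}-1\Bigr)\Bigr]w^nd\rho
  =c_a(-a)^n-c\,\delta_{n0}.
  \label{eq:keya}
\end{equation}
The case $n=0$ shows that $c_a$ is $C^2$ in $a$. Put
$\mu=\partial_{\bar a}c_a|_{a=0}$. We have
\begin{equation}
  M_a\theta=\theta-i\log(1+a\bar w)+i\log(1+\bar aw),
  \qquad\frac1{M_a'}=\frac{|1+\bar aw|^2}{1-|a|^2}.
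\end{equation}
Let $A_1=[(1-\cos)\gamma']*\rho$, $A_2=[\gamma'\sin]*\rho$, and
$A_3=[(1-\cos)\gamma'']*\rho$. Then $W=A_1-\Delta D$ and $W'=A_2+A_3$. At $a=0$,
\begin{equation}
  \partial_aG_a=\bar w(-iA_1-A_2),\qquad
  \partial_{\bar a}G_a=w(iA_1-A_2),\qquad
  \partial_a\partial_{\bar a}G_a=2A_3,
\end{equation}
and the same three derivatives of $1/M_a'$ are $\bar w$, $w$, and $2$.

Write $[h]_k=\int hw^kd\rho$ and $P_k=[A_2-ik\Delta D]_k$. Differentiate
\eqref{eq:keya} at $a=0$, using $\partial_a$ with $n=k+1$, then
$\partial_{\bar a}$ with $n=k-1$, and then $\partial_a\partial_{\bar a}$ with
$n=k$:
\begin{equation}
  \begin{aligned}
  i[W]_k+P_k&=c\,\delta_{k0}&&(k\geq0),\\
  i[W]_k-P_k&=\mu\,\delta_{k1}&&(k\geq1),\\
  2\bigl([W']_k-P_k\bigr)&=-\mu\,\delta_{k1}&&(k\geq1).
  \end{aligned}
\end{equation}
For $k\geq2$ these give $[W]_k=[W']_k=0$. For $k=1$ they give
$[W']_1=-\mu=-2i[W]_1$. For $k=0$ they give $[W]_0=\eta$, since $[W]_0$ and
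$P_0$ are real. Consequently there are a real number $\lambda$ and a real
trigonometric polynomial $\ell$, of degree at most one and with mean $\eta$,
such that
\begin{equation}
  W\rho=\ell\,\frac{d\theta}{2\pi},
  \qquad W'\rho=(2\ell'+\lambda)\frac{d\theta}{2\pi}.
  \label{eq:two}
\end{equation}

\subsubsection{Vanishing of $\ell$}

Multiplying the first equation in \eqref{eq:two} by $W'$ and the second by $W$,
we find $\ell W'=(2\ell'+\lambda)W$. On an arc where $\ell\neq0$, set
$Y=\int d\theta/\ell$. There
\begin{equation}
  W=C\ell^2e^{\lambda Y},
  \qquad\rho=\frac{e^{-\lambda Y}}{2\pi C\ell}\,d\theta,
  \label{eq:solved}
\end{equation}
and $C\neq0$ by \eqref{eq:two}. Suppose that $\ell$ has a zero but is not
identically zero. On a maximal arc of this kind, $Y$ runs over all of $\R$. The
arc then has infinite $\rho$-mass, because $\int_\R e^{-\lambda Y}dY=\infty$.
This is impossible. If $\eta=0$, then $\ell$ has a zero, and so $\ell=0$.

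It remains to exclude $\eta\neq0$. In that case $\ell$ has no zero in any weak
experiment, so $\ell=\eta[1+p\cos(\theta-\theta_0)]$ with $0\leq p<1$.
Periodicity of $W$ forces $\lambda=0$. Normalizing \eqref{eq:solved}, we obtain
\begin{equation}
  \rho=\frac{\sqrt{1-p^2}}{1+p\cos(\theta-\theta_0)}\frac{d\theta}{2\pi},
  \qquad
  \int_\T\kappa\,\frac{d\theta}{2\pi}=\int_\T W\frac{d\theta}{2\pi}
  =\eta\,\frac{1+p^2/2}{\sqrt{1-p^2}}.
\end{equation}
The last expression is strictly monotone in $p$, so $p$ is the same in all weak
experiments. But $\rho$ is a Poisson kernel with $p=2|z_1|/(1+|z_1|^2)$. An
additional pulse $M_a$ changes its $z_1$ to $M_a(z_1)$, whose modulus is not
constant for small $a$. This contradiction shows that $W\rho=0$ in every weak
experiment.

\subsubsection{Vanishing of $\kappa$}

In cases (a) and (b), full support gives $\kappa*\rho=0$. We have $z_0=1$, and
by (M2) each $z_n$ with $n\geq1$ is nonzero in some weak experiment. Hence all
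Fourier coefficients of the real function $\kappa$ vanish.

In case (c) we may assume $D=0$. If the unforced $\rho$ were a point mass at all
$t>0$, the path $\theta(t)$ would be deterministic. By \eqref{eq:model} so would
$\omega$, contrary to (c). Choose $t>0$ at which $\rho$ is not a point mass, and
$\theta_1$ in its support. Applying $W\rho=0$ after a pulse $M$, we get
\begin{equation}
  \int\kappa(M\theta_1-M\theta')\,\rho(d\theta')=0
\end{equation}
for $M$ near the identity, and by analyticity for all $M$. Property (M1) gives
$\rho_1\kappa(0)+(1-\rho_1)\kappa(\phi)=0$ for every $\phi\neq0$, where
$\rho_1=\rho(\{\theta_1\})<1$. Letting $\phi\to0$ gives $\kappa(0)=0$, and then
$\kappa=0$.

\section{Inference of the natural frequency distribution}
\label{app:g}

We now know that $D=\wt D$, and that $v=\wt v$ for $t>0$ in every weak
experiment. Thus $d_n$ itself solves \eqref{eq:char}. Suppose that $q$ does not
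vanish identically on some interval $[0,\Xi]$. We compare the unforced
experiment with a single pulse and derive a contradiction.

\subsection{A weighted estimate along characteristics}

Put $T=2(\Xi+1)$. On the rectangle $[0,\Xi]\times[0,2T]$ define, for $s\geq1$,
\begin{equation}
  \Phi=(\Xi+1-\xi)^2-1-\tfrac12(t-T)^2,\qquad
  h_n=e^{s\Phi}d_n,\qquad
  Q(s)=\int_0^\Xi e^{2s\Phi(\xi,T)}|q(\xi)|^2d\xi .
\end{equation}
Since $\Phi(\xi,T)>0$ for $\xi<\Xi$, the function $Q$ grows exponentially, and
$s=o(Q)$ as $s\to\infty$. Also $\iint|h_0|^2d\xi\,dt\leq2TQ$. We have $d_n=0$ on
the side $\xi=0$ and $\Phi\leq0$ on the other three sides, so $|h_n|\leq2$ on
the boundary. Constants below do not depend on $s$ or $n$.

For $n\neq0$, parametrize the line $t=t_0-\xi/n$ by $\xi$, and denote the
derivative along it by a dot. Equation \eqref{eq:char} becomes
\begin{equation}
  \dot h_n-\zeta h_n=-i(vh)_n,\qquad
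  \zeta=s\dot\Phi+Dn,\qquad
  \dot\zeta=s(2-n^{-2})\geq s,\qquad|\zeta|\leq C(s+|n|).
\end{equation}
Expand $|\dot h_n-\zeta h_n|^2$ and integrate the cross term by parts. On any
pulse-free segment $\xi_1\leq\xi\leq\xi_2$, this gives
\begin{equation}
  \int_{\xi_1}^{\xi_2}\bigl(|\dot h_n|^2+s|h_n|^2\bigr)d\xi
  \leq\int_{\xi_1}^{\xi_2}|(vh)_n|^2d\xi
  +\bigl[\zeta|h_n|^2\bigr]_{\xi_1}^{\xi_2}.
  \label{eq:carleman}
\end{equation}
We shall integrate this over $t_0\in[-\Xi,2T+\Xi]$. The area element is
$d\xi\,dt_0=d\xi\,dt$, and along $t=T$ we have $|dt_0|=|d\xi|/|n|$.

Our standing assumption gives $\sum_k(1+|k|)^2\sup_t|v_k|<\infty$. Together with
$1+|n+k|\leq(1+|n|)(1+|k|)$ and Young's inequality, it yields
\begin{equation}
  \sum_{n\in\mathbb Z}\frac{|(vh)_n|^2}{(1+|n|)^{r}}
  \leq C\sum_{n\in\mathbb Z}\frac{|h_n|^2}{(1+|n|)^{r}},
  \qquad r=3,4.
  \label{eq:mult}
\end{equation}

\subsection{Without a pulse}

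Let $E_n=\iint(|\dot h_n|^2+s|h_n|^2)$, the integral being over the rectangle.
By \eqref{eq:carleman},
\begin{equation}
  E_n\leq\iint|(vh)_n|^2+C(s+|n|).
\end{equation}
Hence $\mathcal E=\sum_{n\neq0}|n|^{-3}E_n$ is finite, and \eqref{eq:mult} gives
$\mathcal E\leq C(Q+\mathcal E/s+s)$. For large $s$ we conclude
$\mathcal E\leq CQ$.

On the line through $(\xi,T)$, integrate the derivative of $|h_n|^2$ from the
boundary of the rectangle. This bounds $|h_n(\xi,T)|^2$ by
$4+s^{-1/2}\int(|\dot h_n|^2+s|h_n|^2)$, with the integral taken along the line.
Thus $\int_0^\Xi|h_n(\xi,T)|^2d\xi\leq4\Xi+|n|s^{-1/2}E_n$, and
\begin{equation}
  \sum_{n\neq0}n^{-4}\int_0^\Xi|h_n(\xi,T)|^2d\xi
  \leq C+s^{-1/2}\mathcal E=o(Q).
  \label{eq:trace}
\end{equation}

\subsection{With a pulse}

Apply a weak pulse $M_a$ with fixed real $a>0$ at time $T$. For each $\xi$, the
$d_n(\xi,T)$ are the Fourier coefficients of a complex measure on $\T$, and the
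pulse pushes this measure forward by $M_a$. This operation is bounded on the
Sobolev space $H^{-2}(\T)$, being the adjoint of composition with a smooth
diffeomorphism on $H^2(\T)$. It sends $q(\xi)\,d\theta/2\pi$ to the measure with
coefficients $a^{|n|}q(\xi)$. The remaining part is controlled by
\eqref{eq:trace}.

From now on $h_n$ refers to the pulsed experiment. The numbers
$b_n=\int_0^\Xi|h_n(\xi,T)|^2d\xi$, taken just after the pulse, satisfy
\begin{equation}
  b_1=\bigl(a^2+o(1)\bigr)Q,\qquad\sum_{n\neq0}n^{-4}b_n\leq CQ .
  \label{eq:bn}
\end{equation}
Apply \eqref{eq:carleman} on $[0,\Xi]\times[T,2T]$. For $n=1$, a segment that
meets $t=T$ does so at its right end. There $\dot\Phi\leq-2$, so $\zeta\leq-s$
once $s\geq D$. For the other $n$ we use $|\zeta|/|n|\leq Cs$. This gives
\begin{align}
  s\iint|h_1|^2+sb_1&\leq\iint|(vh)_1|^2+Cs,\\
  s\iint|h_n|^2&\leq\iint|(vh)_n|^2+Csb_n+C(s+|n|)\qquad(n\neq0,1).
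\end{align}
Multiply the first inequality by a constant $\Lambda\geq1$ and the second by
$n^{-4}$, and add them all. By \eqref{eq:mult}, the terms containing $v$ total
at most $C_\Lambda(Q+\sum_{n\neq0}n^{-4}\iint|h_n|^2)$. For $s\geq C_\Lambda$
the last sum is absorbed on the left. Using \eqref{eq:bn}, we arrive at
\begin{equation}
  \Lambda sb_1\leq C_0sQ+C_\Lambda(Q+s),
\end{equation}
where $C_0$ does not depend on $\Lambda$. Dividing by $sQ$ and letting
$s\to\infty$ gives $\Lambda a^2\leq C_0$ for every $\Lambda$, which is absurd.
Hence $q=0$ on $[0,\infty)$, and on $\R$ by conjugation. Thus $g=\wt g$, and
Theorem 1 is proved.

\section{Response theory in the nonsynchronized state}
\label{app:nonsync}

\subsection{Equations for the Taylor coefficients}

Let $r_k(\omega,t)=\E[w(t)^k\mid\omega]$, so that $z_k=\int r_k\,dg$, $r_0=1$,
and $r_{-k}=\bar r_k$. Between pulses,
\begin{equation}
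  \partial_tr_k=(ik\omega-Dk^2)r_k+\frac k2\sum_{m\neq0}V_mr_{k-m},
  \qquad V_m=L_m*z_m,\quad V_{-m}=-\overline{V_m}\quad(m>0).
  \label{eq:hierarchy}
\end{equation}
By Appendix~\ref{app:pulse}, $r_k$ is smooth in the pulse parameters. On bounded
time intervals its derivatives of order $p$ are $O(|k|^p)$, uniformly in
$\omega$. We may therefore expand \eqref{eq:hierarchy} term by term. Multiplying
all $a_j$ by $e^{i\alpha}$ multiplies $r_k$ by $e^{ik\alpha}$. In each monomial
of $r_k$, the degree in the $a_j$ thus exceeds that in the $\bar a_j$ by $k$. In
particular, $r_k$ has no term of degree less than $|k|$.

\subsection{Reconstruction formulae}

A single pulse $M_a$ at time $0$ gives $r_n(\omega,0)=a^n$ for $n\geq0$. The
coefficient $y_n$ of $a^n$ in $r_n$ solves
\begin{equation}
  \partial_ty_n=(in\omega-Dn^2)y_n+\frac n2\sum_{m=1}^n(L_m*R_m)\,y_{n-m},
  \qquad y_n(\omega,0)=1,\quad y_0=1,\quad R_n=\int y_n\,dg .
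  \label{eq:yn}
\end{equation}
Separating the term $m=n$ in Duhamel's formula, we get
$R_n=S_n+\frac n2\,\varphi_n*L_n*R_n$, where
\begin{equation}
  S_n(t)=\varphi_n(t)+\frac n2\sum_{m=1}^{n-1}\int g(d\omega)\int_0^t
  e^{(in\omega-Dn^2)(t-t')}(L_m*R_m)(t')\,y_{n-m}(\omega,t')\,dt'.
  \label{eq:Sn}
\end{equation}
By induction and Gronwall's inequality, $y_n$ grows at most exponentially in
$t$, uniformly in $\omega$. The Laplace transforms therefore exist for large
$s$. Moreover $s\wh R_n\to1$ and $s\wh\varphi_n\to1$, so the denominators in
\eqref{eq:g} and \eqref{eq:Ln} do not vanish for large $s$. Transforming the
equation for $R_n$ gives \eqref{eq:Ln} and, since $S_1=\varphi_1$, also
\eqref{eq:g}.

For small $t$, Duhamel's formula and dominated convergence give
\begin{equation}
  R_n(t)=\int e^{in\omega t}g(d\omega)
  +t\Bigl(-Dn^2+\frac n2\sum_{m=1}^nL_m^0\Bigr)+o(t).
\end{equation}
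Hence $R_2(t)-R_1(2t)=(L_2^0-2D)t+o(t)$. The coefficient $y$ of $a^2\bar a$ in
$r_1$ starts from zero and solves
\begin{equation}
  \partial_ty=(i\omega-D)y+\tfrac12\bigl[L_1*U+(L_2*R_2)\,\bar y_1
  -\overline{(L_1*R_1)}\,y_2\bigr].
\end{equation}
Thus $2U(t)=(L_2^0-\overline{L_1^0})t+o(t)$, and subtraction proves
\eqref{eq:atom}.

A rotation at time $t$ multiplies $y_1(\omega,t)$ by $e^{i\beta}$. Call the
resulting solution $y_1^\beta$. The function
$y_1+i\partial_\beta y_1^\beta|_{\beta=0}$ equals $y_1$ before $t$, vanishes at
$t$, and afterwards solves the linear equation \eqref{eq:yn} with $n=1$. Its
$g$-average at time $t+\sigma$ is therefore
$\frac\sigma2(L_1^+*R_1)(t)+o(\sigma)$. This proves \eqref{eq:delay}. If the
rotation is produced by \eqref{eq:rotation}, then
$2\partial_\beta R_1^\beta|_{\beta=0}$ is the coefficient of $ab^2$ in $z_1$,
which is a combination of responses of order at most three.

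Equations \eqref{eq:delay} and \eqref{eq:atom} now give $L_1$ and $D$,
Eq.~\eqref{eq:g} gives $g$, and Eq.~\eqref{eq:Ln} gives $L_2,\dots,L_n$
successively. This proves Theorem 2(i).

\subsection{Optimality of the order}

We show by induction on $p$ that, if $p+|k|<2n$, the terms of degree $p$ in
$r_k$ do not depend on the $L_m$ with $m\geq n$. This is clear for $p=0$. In
\eqref{eq:hierarchy}, a contribution of degree $p=p_1+p_2$ combines degree
$p_1\geq|m|$ in $V_m$ with degree $p_2\geq|k-m|$ in $r_{k-m}$. By the triangle
inequality,
\begin{equation}
  2|m|\leq p_1+|m|\leq p+|k|<2n,\qquad p_2+|k-m|\leq p+|k|<2n .
\end{equation}
Thus $|m|<n$, and the induction hypothesis covers both factors unless $p_2=0$
and $m=k$. That remaining term is linear in the unknown coefficient and leads to
a Volterra equation with a unique solution.

At a pulse, $w^k$ is replaced by $w^k(1+a\bar w)^k(1+\bar aw)^{-k}$. Its terms
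of degree $j$ in $a,\bar a$ contain only powers $w^l$ with $|l-k|\leq j$, and
then $(p-j)+|l|\leq p+|k|$. The induction therefore passes through pulses. The
case $k=1$ is Theorem 2(ii).

For (iii), let $g=\delta_0$. Without coupling and noise, $z_k=z^k$ for $k\geq0$,
where $z$ starts at zero, is constant between pulses, and jumps to $M(z)$ at a
pulse $M$. Now take $D>0$ and $L_m=2D\delta_0$ for all $m$, and read
\eqref{eq:hierarchy} as an equation for formal power series. The same $z_k$
solve it, because for $k\geq1$
\begin{equation}
  -Dk^2z^k+kD\Bigl(kz^k+\sum_{m>k}z^m\bar z^{\,m-k}
  -\sum_{m\geq1}\bar z^{\,m}z^{k+m}\Bigr)=0 .
\end{equation}
The induction above applies to formal series. Setting $L_m=0$ for $m\geq n$
therefore leaves the responses below order $2n-1$ unchanged. The resulting
system is {\bf Model-2}.

\section{Inference of a network}
\label{app:network}

\subsection{Matching the oscillators}

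By Appendix~\ref{app:pulse}, the two networks have the same $z_n(t)$ in all weak
experiments. By analyticity this remains true for pulses of any size, so their
empirical phase distributions always agree. At $t=0$ this gives $N=\wt N$. We
label the nodes so that $\theta_j(0)=\wt\theta_j(0)$ before any pulse, and claim
that $\theta_j(t)=\wt\theta_j(t)$ for all $t\geq0$ in all experiments.

Let $V>0$ bound the phase velocities between pulses. Fix $T$ and finitely many
pulse times in $[0,T]$. By inserting identity pulses, we may assume that they
include $0$ and $T$ and have gaps less than $\pi/(2V)$. For fixed $t$, the
$w_j(t)$ and $\wt w_j(t)$ are analytic functions on the connected manifold of
pulse parameters. This manifold is covered by the finitely many closed sets
\begin{equation}
  \bigl\{w_j(t)=\wt w_{P(j)}(t)\text{ for all }j\bigr\},
  \qquad P\text{ a permutation}.
\end{equation}
One of them has an interior point and is therefore the whole manifold. Call its
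permutation $P_t$.

For $j\neq k$, we can choose the pulses successively so that each one makes
$\theta_j$ and $\theta_k$ antipodal. The two phases cannot meet before the next
pulse. Hence $w_j(t)$ and $w_k(t)$ are different functions of the parameters,
and so are their left limits at pulse times. Thus $P_t$ is unique, also for
these left limits. By continuity it is constant between pulses, and a pulse does
not change it. Since $P_0$ is the identity, the claim follows.

\subsection{Separating the links}

For $\tau\geq0$, put
\begin{equation}
  \gamma_{jk}^\tau=\Gamma_{jk}\,\mathbf 1_{\{\tau_{jk}=\tau\}}
  -\wt\Gamma_{jk}\,\mathbf 1_{\{\wt\tau_{jk}=\tau\}},
\end{equation}
and let $\vartheta_j(t)$, $t\geq0$, be the common unforced solution. The right
derivatives of $\theta_j$ and $\wt\theta_j$ agree. Hence the right-hand sides of
\eqref{eq:network} agree for the two networks at every $t\geq0$ in every
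experiment.

For $\tau=0$, apply a pulse $M$ at time $0$ and use this equality at $t=0$. The
terms with positive delay depend on $M$ only through $M\vartheta_j(0)$.
Following $M$ by a rotation, we can fix that value without changing any phase
difference. Therefore
\begin{equation}
  \sum_{k\neq j}\gamma^0_{jk}\bigl(M\vartheta_j(0)-M\vartheta_k(0)\bigr)
  \quad\text{does not depend on }M .
  \label{eq:net0}
\end{equation}

For $\tau>0$, apply $M$ at time $0$ and $M^{-1}$ at time $\sigma$, and use the
equality at $t=\tau$. After the second pulse the phases differ from the unforced
ones by $O(\sigma)$, and the interval $[0,\sigma)$ contributes $O(\sigma)$ to
later time integrals. By Gronwall's inequality, $\theta_k(t)\to\vartheta_k(t)$
for every $t>0$ as $\sigma\to0$. Each term whose delay differs from $\tau$ thus
tends to its unforced value. The terms with delay $\tau$ contain
$\theta_k(0)=M\vartheta_k(0)$. Hence
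\begin{equation}
  \sum_{k\neq j}\gamma^\tau_{jk}\bigl(\vartheta_j(\tau)-M\vartheta_k(0)\bigr)
  \quad\text{does not depend on }M .
  \label{eq:nettau}
\end{equation}

Fix $k\neq j$. The initial phases are distinct, so by (M1) we can send
$\vartheta_k(0)$ to any $\phi\neq0$ while all other initial phases tend to $0$.
In the limit, only the $k$th term of \eqref{eq:net0} or \eqref{eq:nettau}
depends on $\phi$. Thus $\gamma^\tau_{jk}$ is constant, and it vanishes because
its mean is zero. As this holds for every $\tau\geq0$, we have
$\Gamma_{jk}=\wt\Gamma_{jk}$, with equal delays on all existing links.
Comparing \eqref{eq:network} at a time larger than all delays gives
$\omega_j=\wt\omega_j$. This proves Theorem 3.

\end{widetext}

\end{document}
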